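\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\wrap}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\title{Fisher--Rao distances between polynomial-phase signals:\\ sharp bounds on the ratio to the Mahalanobis distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far the Fisher--Rao distance between two signals in Gaussian noise can exceed their Mahalanobis distance. We use Florin's model, in which the magnitude spectrum is known up to an attenuation and the phase is a polynomial of degree at most $m$, observed at $N$ frequencies. For $m=N-1$, the ratio of the two distances is at most $\pi/2$. In contrast, if $m\ge1$ and no frequency carries more than a fraction $1/(4m)$ of the signal-to-noise ratio, the worst-case ratio is at least $1/\sin(\pi/2^{m+1})$, wherever the frequencies are placed. This constant is optimal for every $m\ge2$: it is the limit, as $N\to\infty$, for equispaced frequencies with a flat signal-to-noise ratio. In that setting, for $m\ge6$ and $N\ge2m+3$, we give a closed form for the worst-case ratio with relative error at most $(m+2)^2\,4^{-m}$. The proof solves an extremal problem exactly. For $m\ge6$ and $N\ge m+2$, we find the least sum of squared distances from $P(1),\dots,P(N)$ to the integers, among polynomials $P$ of degree at most $m$ whose rounded values are not the values of such a polynomial. This gives the exact radius within which Florin's distance formula remains valid at degree $m$.
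\end{abstract}

\noindent\textbf{Keywords:} Fisher--Rao distance, Polynomial-phase signal, Phase wrapping, Weyl sums, Orthogonal polynomials on the unit circle

\section{Introduction}

Information geometry compares two signals through the distributions of their noisy observations. For additive Gaussian noise of known covariance and unconstrained signals, the Fisher--Rao distance is the Mahalanobis distance. A signal model confines the paths to a submanifold and can only increase the distance. We call the supremum of the ratio between the two distances the \emph{gain} of the model. It is the distortion of the submanifold in the sense of Gromov \cite{Gromov}.

Miyamoto \textit{et al.} surveyed the closed forms known for Fisher--Rao distances \cite{Miyamoto}, and Nielsen described techniques for bounding them \cite{Nielsen}. Florin treated finite-energy signals with a known magnitude spectrum, an unknown attenuation and a polynomial phase \cite{Florin}. That paper obtains a closed form, shows that the submanifold is not geodesic, and finds a ratio of about $1.11$ for signals of equal energy separated by a long delay. It leaves other constraints on the signal as an open problem. Its model admits any degree $m\le N-1$, where $N$ is the number of frequencies, but its closed form lets each phase follow its own shortest arc. This is always possible when $m=N-1$. The lower degrees, which describe delay and dispersion with few parameters, require a separate analysis.

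In estimation theory, McKilliam and Clarkson showed that two uniformly sampled polynomial phases are aliases exactly when they differ by an integer-valued polynomial \cite{MC}. McKilliam \textit{et al.} used finite differences to prove that, at fixed degree, a phase whose mean square distance to the integers tends to zero must approach such a polynomial \cite{MQ}. Do \textit{et al.} extended the description of aliases to finite windows in several dimensions \cite{Do}. The closest quantitative results come from higher-order Fourier analysis. The separation lemma of Bergelson \textit{et al.} \cite{BTZ}, in the form used by Eisner and Tao \cite{ET}, states that a non-constant polynomial phase of degree $m$ on a compact abelian group lies at an $L^2$ distance of order at least $2^{-m}$ from the constants. This order is attained by the sequence $(-1)^n2^{-m-1}$, which is, up to a constant, a standard example of a non-classical polynomial \cite{TZ}. We borrow both this example and the differencing argument of the separation lemma. These works do not give the optimal constant on a finite window, where slowly varying phases and edge effects compete with the periodic example.

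In this work, we determine that constant. For $m\ge2$, we prove that
\[
\frac{1}{\sin(\pi/2^{m+1})}
\]
is the infimum of the gain over all sets of frequencies and all spectra in which no frequency carries more than a fraction $1/(4m)$ of the signal-to-noise ratio. For $N\ge m+2$ equispaced frequencies with a flat signal-to-noise ratio and $m\ge6$, we also find exactly the smallest phase difference at which the formula of \cite{Florin} fails.

Section \ref{sec2} fixes the notation and explains the method. Section \ref{sec3} defines the signal model and its gain.

Section \ref{sec4} gives the Fisher--Rao distance at every degree. It then solves the extremal problem that governs the validity of the formula of \cite{Florin} (Theorem \ref{thRadius}).

Section \ref{sec5} evaluates the gain. It contains the lower bound for arbitrary frequencies (Theorem \ref{thLower}), the matching limit (Theorem \ref{thLimit}), the closed form for finite $N$ (Theorem \ref{thFinite}) and numerical values. The auxiliary lemmas are proved in the appendices.

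\section{How to compare the two distances}\label{sec2}

\subsection{Notational conventions}

Phases are measured in cycles. We write $e(t)=\exp(2\pi\imath t)$, and $\wrap{t}$ for the representative of $t$ modulo $1$ in $\left]-1/2,1/2\right]$. Bold letters denote vectors, on which $\wrap{\cdot}$ acts entry by entry. The Euclidean norm is $|\bx|$. For positive weights $w_n$ with sum $1$, we put $\|\bx\|_w^2=\sum_n w_nx_n^2$. Throughout,
\[
k=m+1,\qquad r=N-k .
\]

For a real polynomial $c(z)=\sum_{i=0}^Lc_iz^i$, we write $|c|^2=\sum_i c_i^2$. For $\bx\in\R^N$, we set
\[
(c(S)\bx)_n=\sum_{i=0}^L c_i\,x_{n+i},\qquad 1\le n\le N-L .
\]
Thus $S$ is the shift and $\Delta=S-1$ is the forward difference. We use repeatedly the inequalities $2|t|\le|\sin\pi t|\le\pi|t|$, valid for $|t|\le1/2$.

\subsection{Methodology}

Let $\bP$ be the difference between the phases of two signals. The Mahalanobis distance depends on the wrapped vector $\wrap{\bP}$. The Fisher--Rao distance depends on the shortest \emph{polynomial} vector congruent to $\bP$ modulo $1$. When $\wrap{\bP}$ is itself polynomial, the ratio is at most $\pi/2$. We therefore have to find how small $\wrap{\bP}$ can be when it is not polynomial, and then to check that the extremal phase has no short polynomial representative.

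\section{Modelling of polynomial-phase signals}\label{sec3}

\subsection{Observation model}

As in \cite{Florin}, we observe $\mu(\nu_n)+\zeta_n$ at distinct frequencies $\nu_1,\dots,\nu_N$. The signal $\mu$ is deterministic. The $\zeta_n$ are independent centred circular complex Gaussian variables with known variances $\gamma_0(\nu_n)>0$. The Fisher metric is
\begin{equation}\label{eqMetric}
\sum_{n=1}^N\frac{2}{\gamma_0(\nu_n)}\,|d\mu(\nu_n)|^2 .
\end{equation}
On the manifold $\C^N$ of all signals, it defines the Mahalanobis distance $d_{L2}$.

\subsection{The submanifold $\mathcal M_m$ and its gain}

Fix a magnitude spectrum $\rho_0>0$ and an integer $1\le m\le N-1$. We consider the signals
\[
\mu(\nu_n)=\alpha\,\rho_0(\nu_n)\,e(P(\nu_n)),
\]
where $\alpha>0$ and $P$ is a real polynomial of degree at most $m$. Put
\[
\omega_0=\sum_{n=1}^N\frac{2\rho_0(\nu_n)^2}{\gamma_0(\nu_n)},\qquad
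w_n=\frac{2\rho_0(\nu_n)^2}{\omega_0\,\gamma_0(\nu_n)} .
\]
The signal-to-noise ratio is $\omega_0\alpha^2$, and $w_n$ is the fraction of it carried by $\nu_n$.

Let $V\subset\R^N$ be the space of the vectors $\bP=(P(\nu_n))_n$, and let $\Lambda=V\cap\Z^N$. Two phases give the same distribution exactly when they differ by an element of $\Lambda$. The statistical manifold is therefore
\[
\mathcal M_m=\left]0,\infty\right[\times V/\Lambda .
\]
Its Fisher--Rao distance $d_m$ is the infimum of the lengths, for \eqref{eqMetric}, of piecewise smooth paths in $\mathcal M_m$. Its gain is
\[
G_m=\sup_{\bxi_1\ne\bxi_2\in\mathcal M_m}\frac{d_m(\bxi_1,\bxi_2)}{d_{L2}(\bxi_1,\bxi_2)}\in[1,\infty].
\]

An affine change of frequency preserves $V$. For equispaced frequencies we may thus take $\nu_n=n$, and then $V=\ker\Delta^k$. The \emph{standard setting} is the case $\nu_n=n$, $w_n=1/N$, used in the numerical applications of \cite{Florin}. In this setting we denote the gain by $G_{m,N}$.

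\section{Expressions of the Fisher--Rao distance}\label{sec4}

\subsection{Fisher--Rao distance on the submanifold $\mathcal M_m$}

For $\bP\in V$, define
\[
\ell(\bP)=\min_{\bP'\in\bP+\Lambda}\|\bP'\|_w,\qquad
A(\bP)=\sin\bigl(\pi\min\{\ell(\bP),\tfrac12\}\bigr),\qquad
E(\bP)=\sum_{n}w_n\sin^2\pi P(\nu_n).
\]
The next proposition is the classical distance formula on a Euclidean cone \cite[Section 3.6]{BBI}, written for our model.

\begin{proposition}\label{prDist}
Let $\bxi_i=(\alpha_i,\bP_i)$ for $i=1,2$, and let $\bP=\bP_2-\bP_1$. Then
\begin{align}
d_{L2}(\bxi_1,\bxi_2)^2&=\omega_0\left[(\alpha_1-\alpha_2)^2+4\alpha_1\alpha_2E(\bP)\right],\label{eqL2}\\
d_m(\bxi_1,\bxi_2)^2&=\omega_0\left[(\alpha_1-\alpha_2)^2+4\alpha_1\alpha_2A(\bP)^2\right],\label{eqdm}
\end{align}
and
\begin{equation}\label{eqGain}
G_m=\sup_{\bP\in V\setminus\Lambda}\frac{A(\bP)}{\sqrt{E(\bP)}} .
\end{equation}
\end{proposition}

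\begin{proof}
Expanding the squared norm gives \eqref{eqL2}. On $\mathcal M_m$, the metric \eqref{eqMetric} is $\omega_0(d\alpha^2+4\pi^2\alpha^2\|d\bP\|_w^2)$. We may take $\omega_0=1$.

Lift a path from $\bxi_1$ to $\bxi_2$ to a path $(\alpha(\varsigma),\bP(\varsigma))$, $0\le\varsigma\le1$, in $\left]0,\infty\right[\times V$. Put $\vartheta(\varsigma)=2\pi\int_0^\varsigma\|\dot\bP\|_w$. The plane curve $\alpha\exp(\imath\vartheta)$ has the same length as the path, and $\vartheta(1)\ge2\pi\ell(\bP)$. If $\vartheta(1)\le\pi$, this length is at least $|\alpha_1-\alpha_2\exp(\imath\vartheta(1))|$. Otherwise the curve passes through a point $-a<0$, and its length is at least $\alpha_1+a+|a-\alpha_2|\ge\alpha_1+\alpha_2$. This proves the lower bound in \eqref{eqdm}.

Conversely, let the phase move along a segment of length $\ell(\bP)$, with $\alpha$ free. This describes a plane sector of angle $2\pi\ell(\bP)$ without its apex. If the angle is less than $\pi$, the sector contains the chord between the two points. Otherwise, paths passing near the apex have lengths arbitrarily close to $\alpha_1+\alpha_2$. This proves \eqref{eqdm}.

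Finally, $d_m\ge d_{L2}$ gives $A^2\ge E$, so the ratio is largest when $\alpha_1=\alpha_2$.
\end{proof}

The closed form of \cite{Florin} is
\begin{equation}\label{eqFlorin}
\sqrt{\omega_0}\,\sqrt{\alpha_1^2+\alpha_2^2-2\alpha_1\alpha_2\cos\delta},\qquad \delta=2\pi\|\wrap{\bP}\|_w .
\end{equation}

\begin{proposition}\label{prEasy}
If $\bP\in V$ and $\wrap{\bP}\in V$, then \eqref{eqFlorin} equals $d_m$, and $A(\bP)\le\frac\pi2\sqrt{E(\bP)}$. In particular, $G_{N-1}\le\pi/2$ for all frequencies and weights.
\end{proposition}

\begin{proof}
The vector $\wrap{\bP}$ has least norm in $\bP+\Z^N$, and here it belongs to $\bP+\Lambda$. Hence $\ell(\bP)=\|\wrap{\bP}\|_w\le1/2$. Moreover $A(\bP)\le\pi\ell(\bP)$ and $\sqrt{E(\bP)}\ge2\|\wrap{\bP}\|_w$. For $m=N-1$, we have $V=\R^N$.
\end{proof}

\subsection{Domain of validity of the closed form}

In this subsection we work in the standard setting, with $N\ge m+2$. Put
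\begin{equation}\label{eqKappa}
\kappa=r\,\binom{2s}{s}\Big/\binom{2s+2k}{s+k},\qquad s=\lfloor r/2\rfloor .
\end{equation}
Lemma \ref{lemOP} in Appendix \ref{appA} shows that $\kappa$ is the least value of $|\bx|^2$ under the constraints
\begin{equation}\label{eqAlt}
(\Delta^k\bx)_n=(-1)^n,\qquad 1\le n\le r .
\end{equation}
One solution of \eqref{eqAlt} is $x_n=(-2)^{-k}(-1)^n$. Also $\binom{2s+2k}{s+k}\ge\binom{2s}{s}\binom{2k}{k}$ and $k\ge2$. Therefore
\begin{equation}\label{eqKappaBounds}
\kappa\le4^{-k}N,\qquad \kappa\le r/6 .
\end{equation}

\begin{proposition}\label{prExtremal}
In the standard setting with $1\le m\le N-2$, there exists $\bP^*\in V$ such that
\[
|\wrap{\bP^*}|^2\le\kappa,\qquad N\,\ell(\bP^*)^2\ge r/2-\kappa .
\]
\end{proposition}

\begin{proof}
Let $\bx^*$ be the solution of \eqref{eqAlt} of least norm. It is orthogonal to $V=\ker\Delta^k$. Since $(z-1)^k$ is monic, \eqref{eqAlt} can also be solved recursively in integers. Subtracting an integer solution from $\bx^*$ gives a vector $\bP^*\in V$ congruent to $\bx^*$ modulo $1$. This proves the first inequality.

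Let $\bP\in\bP^*+\Lambda$. Then $\bz=\bx^*-\bP$ is an integer solution of \eqref{eqAlt}, so $z_n=(-2)^{-k}(-1)^n-Q(n)$ for a polynomial $Q$ of degree at most $m$. If $z_n=z_{n+1}=0$, then $Q$ changes sign between $n$ and $n+1$. This can happen for at most $m$ values of $n$. At least $N-1-m=r$ of the pairs $(z_n,z_{n+1})$ therefore contain a non-zero integer, and $|\bz|^2\ge r/2$. By orthogonality, $|\bP|^2=|\bz|^2-\kappa\ge r/2-\kappa$.
\end{proof}

\begin{theorem}[Exact radius of validity]\label{thRadius}
Consider the standard setting with $6\le m\le N-2$. If $\bP\in V$ and $\wrap{\bP}\notin V$, then
\begin{equation}\label{eqSharp}
\sum_{n=1}^N\wrap{P(n)}^2\ge\kappa ,
\end{equation}
and
\begin{equation}\label{eqSharpSin}
\sum_{n=1}^N\sin^2\pi P(n)\ge(1-\varepsilon)\,\pi^2\kappa,\qquad \varepsilon=\tfrac{2\pi^2}{3}(k+1)^2\,4^{-k}.
\end{equation}
Equality is attained in \eqref{eqSharp}. The formula \eqref{eqFlorin} equals $d_m$ for all pairs with $\delta<2\pi\sqrt{\kappa/N}$, and it fails for a pair with $\delta=2\pi\sqrt{\kappa/N}$.
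\end{theorem}

\begin{proof}
Let $\bx=\wrap{\bP}$ and $F(z)=(z-1)^k(z+1)$. The vector $\Delta^k\bx$ has integer entries and is not zero.

If $F(S)\bx\ne0$, Lemma \ref{lemBreak} in Appendix \ref{appB} and \eqref{eqKappaBounds} give
\[
\pi^2|\bx|^2\ge\sum_n\sin^2\pi x_n\ge\pi^24^{-k}N\ge\pi^2\kappa .
\]

Otherwise, which includes the case $r=1$, we have $(\Delta^k\bx)_n=t(-1)^n$ for a non-zero integer $t$. Hence $|\bx|^2\ge t^2\kappa\ge\kappa$. Lemma \ref{lemSpread} gives $\max_nx_n^2\le2(k+1)^2|\bx|^2/N$. Inequality \eqref{eqSine} of Appendix \ref{appB}, with $u=\kappa\le4^{-k}N$, then yields \eqref{eqSharpSin}.

Every vector of $\bP^*+\Lambda$ has squared norm at least $r/2-\kappa>\kappa$. Thus $\wrap{\bP^*}\notin V$, and $\bP^*$ gives equality in \eqref{eqSharp}. For this phase, $\|\wrap{\bP^*}\|_w<\min\{\ell(\bP^*),1/2\}$, so \eqref{eqFlorin} is strictly less than $d_m$. For smaller $\delta$, \eqref{eqSharp} forces $\wrap{\bP}\in V$, and Proposition \ref{prEasy} applies.
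\end{proof}

\section{Evaluation of the gain}\label{sec5}

\subsection{Comparison of the distances for arbitrary frequencies}

One might hope to avoid small wrapped phases by placing the frequencies irregularly or by shaping the spectrum. The next theorem rules this out as soon as the signal-to-noise ratio is spread over enough frequencies.

\begin{theorem}[Universal lower bound]\label{thLower}
Let $m\ge1$. For any distinct frequencies and any positive weights with $\max_nw_n\le1/(4m)$,
\[
G_m\ge\frac1{\sin(\pi/2^{m+1})} .
\]
Under the same hypothesis, $G_m=\infty$ if some ratio $(\nu_n-\nu_1)/(\nu_2-\nu_1)$ is irrational.
\end{theorem}

\begin{proof}
Suppose first that all these ratios are rational. After an affine change, the frequencies are non-negative integers, not all of the same parity. Put
\[
R(\nu)=2^{-k}\sum_{j=0}^m(-2)^j\binom{\nu}{j}.
\]
The binomial expansion of $(1-2)^{\nu_n}$ shows that $R(\nu_n)\equiv(-1)^{\nu_n}2^{-k}$ modulo $1$. Hence $E(\boldsymbol R)=\sin^2(\pi/2^k)$.

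Let $\bP\in\boldsymbol R+\Lambda$. The polynomial $P$ is not constant, because $2^{-k}\not\equiv-2^{-k}$ modulo $1$. It therefore takes the values $\pm2^{-k}$ at no more than $2m$ frequencies, whose total weight is at most $1/2$. At the other frequencies, $|P|\ge1-2^{-k}\ge3/4$. Thus $\|\bP\|_w^2\ge9/32>1/4$. It follows that $A(\boldsymbol R)=1$, and \eqref{eqGain} gives the bound.

It remains to show that $G_m<\infty$ forces the ratios to be rational. By \eqref{eqGain}, $E(\bP)<G_m^{-2}$ implies $\ell(\bP)<1/2$. The vectors $(e(P(\nu_n)))_n$ form a bounded subset of $\C^N$. We can therefore divide $V$ into finitely many classes such that $E(\bP-\bP')<G_m^{-2}$ within each class. By the triangle inequality, $\ell$ is bounded on $V$, so $\Lambda$ spans $V$. Consequently, the complexification of $V$ is stable under every field automorphism $\chi$ of $\C$, applied entry by entry.

Normalise $\nu_1=0$ and $\nu_2=1$. For $1\le j\le m$, there is a complex polynomial $p_j$ of degree at most $m$ with $p_j(\nu_n)=\chi(\nu_n)^j$ for all $n$. For $j\ge2$, the polynomial $p_j-p_1p_{j-1}$ has degree at most $2m$ and has $N\ge4m$ roots, so it is zero. Hence $p_m=p_1^m$ and $\deg p_1\le1$. Since $p_1(0)=0$ and $p_1(1)=1$, we get $\chi(\nu_n)=\nu_n$. A complex number fixed by every automorphism of $\C$ is rational.
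\end{proof}

\subsection{Asymptotic behaviour of the gain}

Let $\sigma=\max_{b\ge\pi}|\sin b|/b=0.2172\ldots$ The maximum is attained at $b_*=4.4934\ldots$, where $\sin b_*<0$. Put
\begin{equation}\label{eqLambda}
\lambda_1=\frac{1-\sigma}2,\qquad\lambda_2=\frac4{27},\qquad\lambda_m=\frac1{(m+1)^2}\quad(m\ge3).
\end{equation}

\begin{theorem}[Exact limit]\label{thLimit}
In the standard setting,
\[
\lim_{N\to\infty}G_{1,N}=\sqrt{\frac2{1-\sigma}},\qquad
\lim_{N\to\infty}G_{m,N}=\frac1{\sin(\pi/2^{m+1})}\quad\text{for every }m\ge2 .
\]
For $m\ge2$, the gain has the same limit for equispaced frequencies with weights proportional to $W(n/N)$, whenever $W$ is continuous on $[0,1]$, has integral $1$ and satisfies
\begin{equation}\label{eqW}
\lambda_m\min W\ge\sin^2(\pi/2^{m+1}).
\end{equation}
\end{theorem}

\begin{proof}
The function $W=1$ satisfies \eqref{eqW} for all $m\ge2$. Indeed $4/27>(2-\sqrt2)/4$, and $k\pi/2^k<1$ for $k\ge4$. For $m=1$ we take $W=1$. Let $g$ be the asserted limit. In all cases,
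\begin{equation}\label{eqg}
g>\pi/2,\qquad g^{-2}\le\sin^2(\pi/2^{m+1}),\qquad g^{-2}\le\lambda_m\min W .
\end{equation}

\emph{Lower bound.} For $m\ge2$, Theorem \ref{thLower} applies when $N$ is large. For $m=1$, take
\[
P(n)=\frac12+\frac{b_*}{\pi N}\Bigl(n-\frac{N+1}2\Bigr).
\]
The lattice $\Lambda$ consists of the vectors $(u+vn)_n$ with $u,v\in\Z$. If $v=0$, the mean of $P(n)-u$ has modulus at least $1/2$. If $v\ne0$, the variance of $P(n)-u-vn$ is $(v-b_*/(\pi N))^2(N^2-1)/12$. Hence $A(\bP)=1$ for large $N$. Moreover $E(\bP)\to\frac12(1+\sin b_*/b_*)=\lambda_1$.

\emph{Upper bound.} Suppose that $A(\bP_N)/\sqrt{E(\bP_N)}\ge g'>g$ along a sequence $N\to\infty$. Then $E(\bP_N)\le g'^{-2}<1/2$. The sums
\[
Z_N=\sum_nw_n\,e(P_N(n))
\]
have real part $1-2E(\bP_N)$, which is bounded away from zero. Approximate $W$ uniformly by a step function. This gives a constant $\eta>0$ and, for large $N$, integers $M\le N$ with $|\sum_{n=1}^Me(P_N(n))|\ge\eta N$. In particular $M\ge\eta N$.

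We now use Weyl's inverse theorem, in the form that follows from \cite[Proposition 4.3]{GT}. For every $m$ and $\eta>0$ there is a constant $C$ with the following property. If $P(n)=\sum_{j=0}^ma_j\binom nj$ and $|\sum_{n=1}^Me(P(n))|\ge\eta M$, then some integer $1\le q\le C$ satisfies $|\wrap{qa_j}|\le CM^{-j}$ for $1\le j\le m$.

Along a subsequence, we can therefore write
\[
P_N(n)\equiv R(n)+p_N(n/N)\pmod 1,\qquad R(n)=\sum_{j=1}^m\frac{t_j}q\binom nj .
\]
Here the integers $q$ and $0\le t_j<q$ are fixed, and the $p_N$ are polynomials of degree at most $m$ with bounded coefficients. We may assume that $p_N\to p$ uniformly on $[0,1]$. The sequence $e(R(n))$ is periodic; let $\beta$ be its mean. Riemann sums over the residue classes give
\[
Z_N\to\beta\int_0^1W(t)\,e(p(t))\,dt .
\]

If $R\ne0$, Lemma \ref{lemBias} in Appendix \ref{appC} gives $|\beta|\le\cos(\pi/2^m)$. Hence $\lim E(\bP_N)\ge\sin^2(\pi/2^{m+1})$.

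If $R=0$, each $p_N$ takes a value in $\frac12+\Z$ on $[0,1]$. Otherwise $\wrap{\bP_N}\in V$, and Proposition \ref{prEasy} would contradict $g'>\pi/2$. So $p$ also takes such a value, and Lemma \ref{lemSlow} gives
\[
\lim E(\bP_N)=\int_0^1W(t)\sin^2\pi p(t)\,dt\ge\lambda_m\min W .
\]

In both cases, \eqref{eqg} gives $\lim E(\bP_N)\ge g^{-2}$, a contradiction.
\end{proof}

\begin{remark}
The constant of Theorem \ref{thLower} is thus optimal for every $m\ge2$. Any fixed positive continuous $W$ of integral $1$ satisfies \eqref{eqW} for all large $m$, and the limit is then independent of the shape of the spectrum.
\end{remark}

\subsection{Closed form for a finite number of frequencies}

The degree may now be as large as $N-2$. With $\kappa$ and $s$ as in \eqref{eqKappa}, define
\begin{equation}\label{eqGstar}
G^*_{m,N}=\frac1\pi\sqrt{\frac N\kappa}
=\frac1\pi\left[\frac{N}{N-k}\binom{2s+2k}{s+k}\Big/\binom{2s}{s}\right]^{1/2}.
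\end{equation}

\begin{theorem}\label{thFinite}
In the standard setting, if $m\ge6$ and $N\ge2m+3$, then
\[
G^*_{m,N}\le G_{m,N}\le\bigl(1+(m+2)^2\,4^{-m}\bigr)\,G^*_{m,N}.
\]
The upper bound holds for all $6\le m\le N-2$. For all $1\le m\le N-2$,
\begin{equation}\label{eqAllN}
G_{m,N}\ge\sqrt{r/N}\;G^*_{m,N}\ge\frac1\pi\binom{2m+2}{m+1}^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We use \eqref{eqGain}. Let $m\ge6$. If $\wrap{\bP}\in V$, the ratio is at most $\pi/2$, whereas $G^*_{m,N}\ge2^k/\pi$ by \eqref{eqKappaBounds}. Otherwise \eqref{eqSharpSin} bounds the ratio by $(1-\varepsilon)^{-1/2}G^*_{m,N}$. Since $\varepsilon<0.03$ for $k\ge7$,
\[
(1-\varepsilon)^{-1/2}\le1+0.6\,\varepsilon\le1+4(k+1)^2\,4^{-k}=1+(m+2)^2\,4^{-m}.
\]

For the lower bounds, take $\bP^*$ from Proposition \ref{prExtremal}. It satisfies $E(\bP^*)\le\pi^2\kappa/N=(G^*_{m,N})^{-2}$. By \eqref{eqKappaBounds}, $\ell(\bP^*)^2\ge r/(4N)$, so $A(\bP^*)\ge\sqrt{r/N}$. Together with $\kappa\le r/\binom{2k}k$, this gives \eqref{eqAllN}. If $k\ge7$ and $N\ge2k+1$, then
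\[
\frac r2-\kappa-\frac N4=\frac{N-2k}4-\kappa\ge N\Bigl(\frac1{4(2k+1)}-4^{-k}\Bigr)\ge0,
\]
and so $A(\bP^*)=1$.
\end{proof}

\begin{remark}
Stirling's formula gives, as $N-k\to\infty$ and uniformly in $k$,
\[
G^*_{m,N}\sim\frac{2^{m+1}}{\pi}\Bigl(1-\frac{(m+1)^2}{N^2}\Bigr)^{-1/4}.
\]
The last factor is the effect of the edges of the band.
\end{remark}

\begin{remark}
The restrictions on the weights in Theorem \ref{thLower} and on $N$ in Theorem \ref{thFinite} cannot simply be removed. Take $N=m+2$ and equal weights, and suppose that $V=\bc^\perp$ for an integer vector $\bc$ with $c_1=1$. Let $\bx=\wrap{\bP}$. Subtracting the integer $\bc\cdot\bx$ from $x_1$ gives a vector of $\bP+\Lambda$ of norm at most $(1+|\bc|)|\bx|$. Hence $G_m\le\frac\pi2(1+|\bc|)$.

For equispaced frequencies, $|\bc|^2=\binom{2k}k$, so \eqref{eqAllN} is sharp up to an absolute constant when $N=m+2$. For an affine image of the Chebyshev points $\cos(j\pi/k)$, $0\le j\le k$, we have $\bc=(1,-2,2,\dots,\pm1)$, and the gain is only $O(\sqrt m)$.
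\end{remark}

\subsection{Numerical applications}

Theorem \ref{thLimit} gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$m$&1&2&3&4&5\\ \hline
$\lim_N G_{m,N}$&1.598&2.613&5.126&10.20&20.38
\end{tabular}
\end{center}
For $N=1000$, the value used in \cite{Florin}, Theorem \ref{thFinite} and Proposition \ref{prEasy} give
\[
651.9<G_{10,1000}<652.1,\qquad G_{998,1000}>10^{299},\qquad G_{999,1000}\le\pi/2 .
\]

These values limit the interpretation of $d_m$ as a measure of distinguishability. Take $m=10$, $N=1000$ and two signals with signal-to-noise ratio $10^4$, whose phases differ by the polynomial $R$ of Theorem \ref{thLower}. Then $d_m=200$, the largest value possible at this energy, whereas $d_{L2}<0.31$. With equal priors, the best test between the two signals errs with the probability that a standard normal variable exceeds $d_{L2}/2$. This probability is greater than $0.43$.

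\section{Conclusion}

We compared the Fisher--Rao and Mahalanobis distances for signals with a known magnitude spectrum and a polynomial phase. When the phase is unconstrained, their ratio is at most $\pi/2$. When the degree is $m\ge2$ and no weight exceeds $1/(4m)$, the infimum of the gain over all frequencies and spectra is exactly $1/\sin(\pi/2^{m+1})$. Fine equispaced grids with flat weights approach this value. On such grids and for $m\ge6$, we obtained the exact radius of validity of the closed form of \cite{Florin}. For $N\ge2m+3$, we also obtained the gain with a relative error exponentially small in $m$.

Three questions remain open. We have not proved \eqref{eqSharp} for $m\le5$, although the limit of the gain is known for these degrees. For $m\ge6$ and $m+3\le N\le2m+2$, the upper and lower bounds of Theorem \ref{thFinite} differ by a factor of about $\sqrt{N/r}$. Finally, with equal weights, we do not know how many frequencies between $m+3$ and $4m$ are needed to force an exponential gain for every placement.

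\appendix

\section{Two least-squares problems}\label{appA}

Let $F(z)=(z-1)^k(z+1)$. For $L\ge k+1$, let $h_L$ be the least value of $|c|^2$ over the monic real polynomials $c$ of degree $L$ that are divisible by $F$.

\begin{lemma}\label{lemOP}
\textup{(i)} The least value of $|\bx|^2$ under the constraints \eqref{eqAlt} is the number $\kappa$ of \eqref{eqKappa}.

\noindent\textup{(ii)} We have $h_{k+1}=\frac2{k+1}\binom{2k}k$ and $\lim_{L\to\infty}h_L=1$. For $L\ge k+2$,
\[
h_L=(1-b_L^2)\,h_{L-1},\qquad b_L=\frac{k-(-1)^{L-k}}{L}.
\]
\end{lemma}

\begin{proof}
For real polynomials $f$ and $g$, let $(f,g)$ be the scalar product of the coefficient vectors of $(z-1)^kf$ and $(z-1)^kg$. This is the inner product on the unit circle with weight $|z-1|^{2k}$, and $(z^i,z^l)=(-1)^{i-l}\binom{2k}{k+i-l}$. The same matrix describes differenced phase noise in \cite{Do}. Let $\Phi_j$ be the monic orthogonal polynomials, and put $H_j=(\Phi_j,\Phi_j)$. These are the circular Jacobi polynomials \cite{IW}, and we recall how to compute them.

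The function $u(i)=\binom{k+i}{k}\binom{k-1+j-i}{k-1}$ is a polynomial in $i$ of degree $2k-1$. It vanishes at $i=-k,\dots,-1$ and at $i=j+1,\dots,j+k-1$. For $0\le l<j$, the product $(\sum_{i=0}^ju(i)z^i,z^l)$ is therefore, up to sign, a difference of order $2k$ of $u$, and so it is zero. Hence $\Phi_j(0)=u(0)/u(j)=k/(k+j)$. The Szeg\H{o} recursion \cite[Section 1.5]{Simon} reads
\[
\Phi_j(z)=z\Phi_{j-1}(z)+\Phi_j(0)\,z^{j-1}\Phi_{j-1}(1/z),\qquad H_j=(1-\Phi_j(0)^2)H_{j-1}.
\]
Put $a_j=\Phi_j(-1)^2/H_j$. Since $H_0=\binom{2k}k$, the recursion gives
\begin{equation}\label{eqH}
H_j=\frac{j!\,(j+2k)!}{((j+k)!)^2},\qquad
\frac{a_j}{a_{j-1}}=\begin{cases}j/(j+2k)&j\text{ odd},\\ (j+2k)/j&j\text{ even}.\end{cases}
\end{equation}
It follows by induction that $a_{2s}=\binom{2s}s/\binom{2s+2k}{s+k}$.

Let $K_j=a_0+\dots+a_{j-1}$, with $K_0=0$. If $K_{2s}=2s\,a_{2s}$, then $K_{2s+1}=(2s+1)a_{2s}$ and
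\[
K_{2s+2}=(2s+1)\,a_{2s}\,\frac{2s+2k+2}{2s+2k+1}=(2s+2)\,a_{2s+2}.
\]
Thus, for all $j\ge1$,
\begin{equation}\label{eqK}
K_j=j\,a_{2\lfloor j/2\rfloor},\qquad
\frac{K_{j+1}}{K_j}=\begin{cases}(j+2k+1)/(j+2k)&j\text{ odd},\\ (j+1)/j&j\text{ even}.\end{cases}
\end{equation}
Expansion in the basis $(\Phi_i)$ and the Cauchy--Schwarz inequality show that
\begin{equation}\label{eqCD}
K_j=\max\left\{f(-1)^2/(f,f):\ f\ne0,\ \deg f<j\right\}.
\end{equation}

(i) For a matrix $D$ of full row rank, the least value of $|\bx|^2$ subject to $D\bx=\boldsymbol t$ is the maximum of $(\boldsymbol f\cdot\boldsymbol t)^2/|D^T\boldsymbol f|^2$ over $\boldsymbol f\ne0$. For \eqref{eqAlt}, this maximum is $K_r$ by \eqref{eqCD}, and $K_r=\kappa$ by \eqref{eqK}.

(ii) Let $j=L-k$. The admissible polynomials are $c=(z-1)^k(\Phi_j+f)$, with $\deg f<j$ and $f(-1)=-\Phi_j(-1)$. They satisfy $|c|^2=H_j+(f,f)$. By \eqref{eqCD},
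\[
h_L=H_j+\Phi_j(-1)^2/K_j=H_j\,K_{j+1}/K_j .
\]
Equations \eqref{eqH} and \eqref{eqK} give the value for $j=1$ and the limit. For $j\ge2$, they give
\[
L^2\frac{h_L}{h_{L-1}}=\begin{cases}(j-1)(j+2k+1)=L^2-(k+1)^2&j\text{ odd},\\ (j+1)(j+2k-1)=L^2-(k-1)^2&j\text{ even}.\end{cases}\qedhere
\]
\end{proof}

Since $\sum_{l>L}l^{-2}\le1/(L+\frac12)$, part (ii) implies
\begin{equation}\label{eqTail}
\frac1{h_L}=\prod_{l>L}(1-b_l^2),\qquad\sum_{l>L}b_l^2\le\frac{2(k+1)^2}{2L+1}.
\end{equation}

\section{Wrapped phases on a finite window}\label{appB}

Let $\bx\in[-1/2,1/2]^N$ be non-zero, and let $0\le u\le|\bx|^2$. Put $y_n=x_n\sqrt u/|\bx|$. Then $\sin^2\pi x_n\ge\sin^2\pi y_n\ge\pi^2y_n^2(1-\pi^2y_n^2/3)$. Summing over $n$, we obtain
\begin{equation}\label{eqSine}
\sum_n\sin^2\pi x_n\ge\pi^2u\Bigl(1-\frac{\pi^2u}3\cdot\frac{\max_nx_n^2}{|\bx|^2}\Bigr).
\end{equation}
The coefficients of $F$ are symmetric up to sign. The hypotheses of the next two lemmas are therefore unchanged when the order of the entries of $\bx$ is reversed.

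\begin{lemma}\label{lemSpread}
Let $N\ge k+1$ and $\bx\in\R^N$. If $F(S)\bx=0$, a condition which is empty for $N=k+1$, then $x_n^2\le2(k+1)^2|\bx|^2/N$ for every $n$.
\end{lemma}

\begin{proof}
The claim is trivial for $N\le2(k+1)^2$. Otherwise, after a reversal if necessary, $L=n-1$ satisfies $L\ge(N-1)/2\ge k+1$. Let $c$ attain $h_L$. Then $(c(S)\bx)_1=0$, so the Cauchy--Schwarz inequality gives $x_n^2\le(h_L-1)(|\bx|^2-x_n^2)$. By \eqref{eqTail},
\[
x_n^2\le\Bigl(1-\frac1{h_L}\Bigr)|\bx|^2\le|\bx|^2\sum_{l>L}b_l^2\le\frac{2(k+1)^2}{N}|\bx|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lemBreak}
Let $k\ge7$, $N\ge k+2$ and $\bx\in[-1/2,1/2]^N$. If $F(S)\bx$ is a non-zero integer vector, then
\[
\sum_{n=1}^N\sin^2\pi x_n\ge\pi^2\,4^{-k}N .
\]
\end{lemma}

\begin{proof}
We use strong induction on $N$. Call $\{n,\dots,n+k+1\}$ a \emph{break} if $(F(S)\bx)_n\ne0$. If two breaks are disjoint, cut $\{1,\dots,N\}$ between them. Each part contains a break, and adding the bounds for the two parts proves the claim.

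Assume now that any two breaks meet. Let the first break end at $L+1$, and let the last break begin at $N-L'$. Then $L,L'\ge k+1$ and $N-L'\le L+1$. After a reversal we may assume that $L\ge L'$, so that
\[
N\le2L+1 .
\]
Let $c$ attain $h_L$. The quotient $c/F$ is monic of degree $L-k-1$, and $(F(S)\bx)_n=0$ for $n<L-k$. Therefore
\[
x_{L+1}+\sum_{i=0}^{L-1}c_i\,x_{i+1}=(c(S)\bx)_1=(F(S)\bx)_{L-k},
\]
which is a non-zero integer. Since $|x_{L+1}|\le1/2$, the sum over $i$ has modulus at least $1/2$. Applying the Cauchy--Schwarz inequality to the whole left-hand side, and then to this sum, gives
\begin{equation}\label{eqTwo}
|\bx|^2\ge\frac1{h_L},\qquad|\bx|^2\ge\frac1{4(h_L-1)} .
\end{equation}

\emph{Case $L\le(k-1)^2$.} For $k+2\le l\le L$, we have $b_l^2\ge1/l\ge2/(2l+1)$, so $(2l+1)h_l\le(2l-1)h_{l-1}$. Hence
\[
(2L+1)h_L\le(2k+3)h_{k+1}=\frac{4k+6}{k+1}\binom{2k}k\le0.9\cdot4^k .
\]
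The last inequality reads $14586\le14745.6$ for $k=7$. It holds for larger $k$ because $(4k+6)/(k+1)$ and $4^{-k}\binom{2k}k$ both decrease.

Put $u=4^{-k}(2L+1)/0.9$. Then $u\le|\bx|^2$ by \eqref{eqTwo}, and $u\le4^{-k}(2(k-1)^2+1)/0.9<0.005$. By \eqref{eqSine},
\[
\sum_n\sin^2\pi x_n\ge0.98\,\pi^2u\ge\pi^2\,4^{-k}N .
\]

\emph{Case $L>(k-1)^2$.} Put $v=2(k+1)^2/(2L+1)$, so that $v\le16/9$. For $l>L$, we have $b_l\le1/4$, and hence $-\ln(1-b_l^2)\le\frac{16}{15}b_l^2$. By \eqref{eqTail}, $\ln h_L\le\frac{16}{15}v<2$. Convexity gives $\exp(y)-1\le3.2\,y$ on $[0,2]$, so $h_L-1\le3.5\,v$. By \eqref{eqTwo},
\[
\sum_n\sin^2\pi x_n\ge4|\bx|^2\ge\frac{2L+1}{7(k+1)^2}\ge\pi^2\,4^{-k}N,
\]
because $4^k\ge70(k+1)^2$ for $k\ge7$.
\end{proof}

\section{Periodic phases and slowly varying phases}\label{appC}

The first lemma is the separation argument of \cite{BTZ,ET}. Carrying it out with angles instead of norms gives the optimal constant.

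\begin{lemma}\label{lemBias}
Let $R(n)=\sum_{j=1}^m(t_j/q)\binom nj$, where the integers $0\le t_j<q$ are not all zero. Then the mean of the periodic sequence $e(R(n))$ has modulus at most $\cos(\pi/2^m)$.
\end{lemma}

\begin{proof}
The sequence has period $T=q\,m!$. For unimodular sequences of period $T$, put
\[
\theta(f,g)=\arccos\Bigl|\frac1T\sum_{n=1}^Tf(n)\overline{g(n)}\Bigr|.
\]
This is the Fubini--Study distance between the complex lines spanned by $f$ and $g$, so it satisfies the triangle inequality. Thus
\[
\theta(\bar f\,Sf,1)=\theta(Sf,f)\le\theta(Sf,1)+\theta(1,f)=2\,\theta(f,1).
\]
Let $j$ be the largest index with $t_j\ne0$. Then $\Delta^{j-1}R$ is affine with slope $t_j/q\notin\Z$, so $e(\Delta^{j-1}R)$ has mean zero. Iterating the inequality gives
\[
\pi/2=\theta(e(\Delta^{j-1}R),1)\le2^{m-1}\,\theta(e(R),1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemSlow}
Let $p$ be a real polynomial of degree at most $m$ that takes a value in $\frac12+\Z$ on $[0,1]$. Then $\int_0^1\sin^2\pi p(t)\,dt\ge\lambda_m$, with $\lambda_m$ as in \eqref{eqLambda}.
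\end{lemma}

\begin{proof}
If $p$ is constant, the integral is $1$. Assume that $p$ is not constant.

For $m=1$, subtract an integer from $p$ and rescale the interval, so that $2\pi p=a+bt$ on $[-1,1]$, with $|a|\le\pi$ and $b>0$. The hypothesis gives $|a|+b\ge\pi$. The integral equals $\frac12(1-\cos a\,\sin b/b)$. If $b\ge\pi$, then $\cos a\,\sin b/b\le\sigma$. If $b<\pi$, then $\cos a\le-\cos b$, and $\cos a\,\sin b/b\le-\sin(2b)/(2b)\le\sigma$.

For $m\ge2$, cut $[0,1]$ at the finitely many points where $p\in\frac12+\Z$. It suffices to bound the mean of $\sin^2\pi p$ on each piece. Rescale a piece to $[-1,1]$, and write $\mathsf M$ for the mean on this interval. For some integer $j$, the polynomial $u=2(p-j)$ satisfies $|u|\le1$, with equality at an endpoint. Since $0\le\cos(\pi u/2)\le1-u^2$,
\begin{equation}\label{eqPointwise}
\sin^2\pi p\ge2u^2-u^4\ge u^2 .
\end{equation}
Put $v=\mathsf M(u^2)$. Expansion in the Legendre polynomials $\mathcal L_i$ gives
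\[
u(t)^2\le v\,J(t),\qquad J=\sum_{i=0}^m(2i+1)\mathcal L_i^2 .
\]
As $J(\pm1)=(m+1)^2$, we get $v\ge(m+1)^{-2}$. This settles the case $m\ge3$.

For $m=2$, we have $6-J(t)=\frac34(5+6t^2-15t^4)$. With $u=a+bt+ct^2$, direct integration gives
\[
\tfrac43\,\mathsf M\bigl((6-J)u^2\bigr)=4a^2+\tfrac{76}{105}(2ac+b^2)+\tfrac4{21}c^2 .
\]
This form is non-negative because $(76/105)^2<16/21$. Hence $\mathsf M(u^4)\le v\,\mathsf M(Ju^2)\le6v^2$. If $1/9\le v\le1/6$, then \eqref{eqPointwise} gives a mean of at least $2v-6v^2\ge4/27$. If $v>1/6$, it gives a mean of at least $v>4/27$.
\end{proof}

\end{document}
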